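# Unique-Games hardness of learning acyclic cover automata and cover transducers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from queries; Deterministic finite cover automata; Cover transducers; Hardness of approximation

## Abstract

A deterministic finite cover automaton (DFCA) agrees with a finite language on all sequences of length at most $l$. Ipate's $L^l$ algorithm learns a minimal DFCA in polynomial time, saving a factor of up to about $l-1$ in states over the exact automaton learned by Angluin's $L^*$. This paper shows that, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the saving cannot be guaranteed if the cover must itself accept a finite language, or must produce outputs. For every fixed $l\ge3$, with the alphabet part of the input, the best ratio within which a polynomial learner can approximate a smallest acyclic DFCA, or a smallest subsequential cover transducer, is exactly $l-1$. Exact learning already attains this ratio. If accepted sequences may exceed $l$ by at most a fixed $e\ge1$, the best ratio lies between $(l-1)(e+1)/(l+e-1)$ and $\min\{l-1,e+1\}$. Without the conjecture, we show that exact minimization is NP-hard for all three kinds of cover.

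## 1. Introduction

Angluin's $L^*$ algorithm [1] infers the minimal deterministic automaton (DFA) of a regular language from queries. For a finite language $U$, whose sequences have length at most $l$, many states of this automaton may serve only to count symbols. Câmpeanu, Santean and Yu [2] removed this cost by introducing *cover automata* (DFCAs), which may treat sequences longer than $l$ arbitrarily. Minimal DFCAs can be computed efficiently [2–4]. Ipate [5] showed that they can also be learned in polynomial time, by an algorithm called $L^l$, and Marin and Istrate [6] carried his method over to trees of bounded depth.

Two further improvements suggest themselves. The first concerns the extra sequences. The automaton returned by $L^l$ may accept infinitely many of them, so the model of a terminating system need not terminate. One may therefore ask for an *acyclic* DFCA, or for an *$e$-bounded* DFCA, which accepts nothing longer than $l+e$. These problems lie between two tractable ones: $L^*$ handles $e=0$, and $L^l$ handles the case with no restriction.

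The second concerns outputs. Vilar [7] extended $L^*$ to subsequential transducers, and one would expect a corresponding extension of $L^l$ to the *cover transducers* of Champarnaud, Guingne and Hansel [8]. Algorithms that reduce the size of a cover transducer exist [8,9], but we know of no earlier result on the complexity of minimizing one.

In this paper we determine how far these improvements can go. Assume the Unique Games Conjecture (UGC) [10] and $\mathrm P\neq\mathrm{NP}$. Fix $l\ge3$ and let the alphabet be part of the input. Then:

- For acyclic DFCAs and for cover transducers, the best approximation ratio of a polynomial learner is exactly $l-1$. It is attained by ignoring covers and learning the exact machine.
- For $e$-bounded DFCAs, $L^*$ has ratio $\min\{l-1,e+1\}$, and no polynomial learner has ratio below
$$\rho(l,e)=\frac{(l-1)(e+1)}{l+e-1}.$$
The two bounds differ by a factor less than 2, and they meet in the limit when either parameter grows and the other is fixed.

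Under the same assumptions, for a binary input alphabet and variable $l$, no constant ratio is possible for acyclic DFCAs or cover transducers. A proof of the UGC has recently been announced [11]. We use only its statement and keep it as an explicit hypothesis.

Finding a small DFA consistent with a sample is known to be hard to approximate [12,13]. Those reductions are free to choose which sequences are unspecified. Here every sequence up to length $l$ is specified, and the unspecified ones are determined by their length alone.

The closest technical result is Svensson's hardness theorem for directed feedback vertex set [14]. His positive instances have a cyclic layering once a few exceptional vertices are deleted. This is not sufficient for us, because a cover must also handle the walks that pass through exceptional vertices. We construct graphs in which *every* short walk ending at a typical vertex respects the layering. The proof uses Svensson's idea of splitting a topological order at medians, an inequality of Dinur, Mossel and Regev [15], and degree reduction by expanders in the manner of [16,17]. The simplest case of Lemma 4.2 parallels the known link between feedback sets and supersequences of two-letter words [18].

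Section 2 gives the definitions, and Section 3 the bounds obtained by exact learning. Section 4 associates a finite language with a directed graph, and Section 5 constructs the hard graphs. Section 6 derives the gaps for automata and transducers, Section 7 applies them to learning, and Section 8 concludes.

## 2. Preliminaries

We follow the notation of [5]. The length of a sequence $u$ is $\|u\|$, the empty sequence is $\epsilon$, and $A[l]$ is the set of sequences over $A$ of length at most $l$. Throughout, $U\subseteq A[l]$ is non-empty and $l\ge2$. The *residual* of $u$ is $u^{-1}U=\{w\mid uw\in U\}$.

### 2.1. Cover automata

In a DFA $M=(A,Q,q_0,F,h)$ we allow $h$ to be partial, and we discard all states that lie on no accepting run. Completing $h$ adds at most one state, which does not affect the ratios below. With this convention, $M$ is acyclic if and only if its language $L_M$ is finite. We abbreviate $h(q_0,u)$ to $h(u)$ and write $L_M^q$ for the language accepted from $q$.

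**Definition 2.1.** $M$ is a *DFCA of $U$ w.r.t. $l$* if $L_M\cap A[l]=U$. It is *$e$-bounded* if, in addition, $L_M\subseteq A[l+e]$.

Let $n$, $n_{ac}$ and $n_e$ be the least numbers of states of a DFCA, an acyclic DFCA and an $e$-bounded DFCA of $U$, respectively. Let $n_U$ be the size of the minimal DFA of $U$, which is the number of non-empty residuals. Then
$$n\le n_{ac}\le n_e\le n_0=n_U .$$

If $M$ is a DFCA and $u$ is a prefix of a sequence in $U$, then
$$u^{-1}U=L_M^{h(u)}\cap A[l-\|u\|].\tag{1}$$
The definition also gives the following standard fact:
$$h(u)=h(u'),\quad \|u\|\le\|u'\|,\quad u'w\in U\quad\Longrightarrow\quad uw\in U.\tag{2}$$

### 2.2. Cover transducers

A *subsequential transducer* is a DFA with an initial output sequence, an output sequence on each transition and an output sequence at each final state. Its output on an accepted input is the concatenation of those met along the run.

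**Definition 2.2.** Let $f$ map $U$ to output sequences. A *cover transducer of $f$ w.r.t. $l$* is a subsequential transducer whose underlying automaton is a DFCA of $U$ and whose output on every $u\in U$ is $f(u)$.

### 2.3. Learners

As in [5], the learner knows $A$ and $l$. A *membership query* asks whether a sequence is in $U$; for transducers, a positive answer includes the value of $f$. A *language query* presents an arbitrary machine. The answer is either that the machine is correct on $A[l]$, or a sequence in $A[l]$ on which it is wrong.

A learner is *polynomial* if it is deterministic and runs in time polynomial in $|A|$, $l$, the size of the minimal exact machine and, for transducers, the length of the longest output. It has *ratio* $c$ for a kind of cover if it always returns a cover of that kind with at most $c\cdot\mathrm{opt}+C$ states. Here $\mathrm{opt}$ is the minimum for that kind and $C$ is a constant.

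## 3. What exact learning achieves

We first bound the saving that a cover can provide.

**Lemma 3.1.** *$n_U\le(l-1)n+2$ and $n_U\le(e+1)n_e$.*

**Proof.** Let $M$ be a DFCA. By (1), the prefixes of lengths $1,\dots,l-1$ give at most $l-1$ residuals per state of $M$. The only other non-empty residuals are $U$ and possibly $\{\epsilon\}$. This proves the first inequality.

Suppose $M$ is $e$-bounded, and let $H$ be the length of a longest sequence in $L_M^q$. If $h(u)=q$, then $l-\|u\|\ge H-e$. By (1), each residual associated with $q$ is therefore $L_M^q\cap A[j]$ for some $j$ with $H-e\le j\le H$. There are at most $e+1$ of these. □

**Theorem 3.1.** *There are polynomial learners of ratio $l-1$ for acyclic DFCAs and of ratio $\min\{l-1,e+1\}$ for $e$-bounded DFCAs. For fixed $l$, there is also one of ratio $l-1$ for cover transducers.*

**Proof.** Run $L^*$ on $U$, simulating its equivalence queries as follows. If the hypothesis accepts a sequence longer than $l$, return a shortest such sequence. Its length is at most $l$ plus the number of states of the hypothesis. Otherwise, ask a language query. The result is the minimal DFA of $U$, and Lemma 3.1 applies.

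Next, take a cover transducer with $t$ states. Make one copy of it for each depth $1,\dots,l-1$, one initial state for depth 0 and one final state for depth $l$. Keep a transition into depth $l$ only if it originally entered a final state, and append that state's output to it. This transducer computes exactly $f$ and has at most $(l-1)t+2$ states. For fixed $l$, the minimal exact transducer is found in polynomial time by querying all of $A[l]$ and minimizing [19]. □

## 4. The language of short walks

This section translates the sizes of covers into properties of a graph. Let $G=(V,E)$ be a directed graph with $N$ vertices, and let $r=l-1\ge2$. Loops are allowed and count as cycles. We write $dag(G)$ for the largest size of a set of vertices that induces no directed cycle. A walk is *short* if it has between 1 and $r$ vertices.

**Definition 4.1.** Let $A$ contain two symbols $v$ and $\hat v$ for each $v\in V$. Define
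$$U_G=\{v_1\cdots v_j\,\hat v_j\mid v_1\cdots v_j\text{ is a short walk}\}\subseteq A[l].$$

All sizes in this section refer to $U_G$. An unrestricted DFCA only needs to remember the last vertex, so $n\le N+2$. The exact automaton must also count.

**Lemma 4.1.** *If every vertex has an incoming and an outgoing edge, then $n_U=rN+2$.*

**Proof.** For each $v$ and $1\le j\le r$, some walk with $j$ vertices ends in $v$, and its residual depends only on $(v,j)$. The only sequence of length 1 in this residual is $\hat v$, and its longest sequences have length $l-j$. Hence these $rN$ residuals are distinct. The remaining non-empty residuals are $U_G$ and $\{\epsilon\}$. □

### 4.1. A lower bound for acyclic covers

The next lemma is stated in a form that will also apply to binary encodings.

**Lemma 4.2.** *Let $M$ be acyclic, and let $\varphi$ map short walks to states of $M$ so that:*

1. *whenever $x$ and $xw$ are short walks, with $w\in V$, the state $\varphi(xw)$ is reachable from $\varphi(x)$ by a non-empty sequence;*
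2. *walks with the same image have the same last vertex.*

*Then $\varphi$ takes at least $rN-(r-1)\,dag(G)$ values.*

**Proof.** Number the states so that every transition increases the number. Let $t_j(v)$ be the largest number of a state $\varphi(x)$, where $x$ ends in $v$ and has at most $j$ vertices. Then $t_1(v)\le\dots\le t_r(v)$. By condition 1,
$$t_j(v)<t_{j+1}(w)\qquad\text{for }(v,w)\in E\text{ and }j<r.$$
Put $Z_j=\{v\mid t_j(v)=t_{j+1}(v)\}$. The function $t_j$ strictly increases along every edge inside $Z_j$, so $|Z_j|\le dag(G)$.

For a fixed $v$, the numbers $t_j(v)$ take $1+|\{j<r\mid v\notin Z_j\}|$ values. By condition 2, different vertices give different states. The total is $N+\sum_{j<r}(N-|Z_j|)\ge rN-(r-1)\,dag(G)$. □

**Lemma 4.3.** *$n_{ac}\ge rN-(r-1)\,dag(G)+2$.*

**Proof.** In an acyclic DFCA, put $\varphi(x)=h(x)$. Condition 1 is immediate. Suppose $h(x)=h(x')$, where $\|x\|\le\|x'\|$ and $x'$ ends in $v$. By (2), $x\hat v\in U_G$, so $x$ also ends in $v$. This proves condition 2. No state $\varphi(x)$ is initial or final, and the initial state is not final. Thus there are at least two further states. □

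### 4.2. Covers obtained from clocks

A cover can save states when the current vertex reveals part of the count.

**Definition 4.2.** A *$k$-clock* is a map $\theta:V\to\{0,\dots,k-1\}$. A vertex $v$ is *reliable* if every short walk $v_1\cdots v_j$ ending in $v$ satisfies
$$\theta(v)\equiv\theta(v_1)+j-1\pmod k.$$

Given $\theta$, define an automaton $M_\theta$. Its states are $q_0$, a single final state $q_f$, and all pairs $(v_j,\theta(v_1)+j-1)$ for which $v_1\cdots v_j$ is a short walk. The second component is an integer between $0$ and $r+k-2$; it is not reduced modulo $k$. The transitions are:

- $h(q_0,v)=(v,\theta(v))$;
- $h((v,i),w)=(w,i+1)$, if $(v,w)\in E$ and $(w,i+1)$ is a state;
- $h((v,i),\hat v)=q_f$.

**Lemma 4.4.** *$M_\theta$ is a $(k-1)$-bounded DFCA of $U_G$. If some $k$-clock has at most $\delta N$ unreliable vertices, then $\theta$ can be chosen so that $M_\theta$ has at most $(r+k-1)(1/k+\delta)N$ states besides $q_0$ and $q_f$.*

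**Proof.** Every sequence in $U_G$ is accepted. Every accepted sequence has the form $x\hat v$, where $x$ is a walk ending in $v$. Since the second component increases at each step, $x$ has at most $r+k-1$ vertices. Thus $\|x\hat v\|\le l+k-1$, and $x\hat v\in U_G$ whenever $\|x\hat v\|\le l$.

Each vertex occurs in at most $r+k-1$ pairs. A reliable vertex $v$ occurs only in pairs $(v,i)$ with $i\equiv\theta(v)\pmod k$. Adding a constant to $\theta$ modulo $k$ preserves reliability. Averaged over the $k$ constants, the number of such $i$ in $\{0,\dots,r+k-2\}$ is $(r+k-1)/k$. Hence one of the constants gives the stated bound. □

**Example 4.1.** Let $l=11$ and $N=100$, and compare a graph made of 100 loops with a directed cycle of length 100. In both cases $n\le102$ and $n_U=1002$. For the loops, $dag(G)=0$, so every acyclic DFCA needs 1002 states. On the cycle, position modulo 10 is a clock for which all vertices are reliable, so $n_9\le192$.

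### 4.3. Exact minimization

The lower bound already yields a result that needs no conjecture.

**Theorem 4.1.** *For fixed $l\ge3$ and $e\ge1$, computing $n_e$ or $n_{ac}$ from $A$ and a list of the sequences in $U$ is NP-hard.*

**Proof.** First let $l=3$. Take a simple undirected graph and replace each edge by two opposite edges. Then $dag(G)$ is the size of a maximum independent set $Z$.

Build an automaton with states $q_0$, $q_f$, a state $(v,1)$ for every $v$, and a state $(v,2)$ for every $v\notin Z$. The symbol $v$ leads from $q_0$ to $(v,1)$, and $\hat v$ leads from $(v,i)$ to the final state $q_f$. For each edge $(v,w)$, the symbol $w$ leads from $(v,1)$ to $(w,1)$ if $w\in Z$, and to $(w,2)$ otherwise.

This is a DFCA of $U_G$. As $Z$ is independent, it reads no walk with more than three vertices, so it is 1-bounded. Together with Lemma 4.3, this gives $n_e=n_{ac}=2N+2-|Z|$, and computing $|Z|$ is NP-hard.

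For $l>3$, prefix every sequence by $\#^{l-3}$, where $\#$ is a new symbol. A chain of $l-3$ additional states suffices. It is also necessary: in an acyclic cover, the part reachable from $h(\#^{l-3})$ is a cover of $U_G$ of the same kind, and it contains none of the $l-3$ preceding states. □

## 5. Construction of the graphs

We now show that, under the UGC, graphs with an almost everywhere reliable clock are hard to distinguish from graphs with no large acyclic set.

A *unique game* consists of a bipartite multigraph, a label set $[R]=\{1,\dots,R\}$ and a permutation $\pi_s$ of $[R]$ for each edge $s$. Write $a(s)$ and $b(s)$ for the left and right ends of $s$. A labeling $\sigma$ *satisfies* $s$ if $\sigma(b(s))=\pi_s(\sigma(a(s)))$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

The UGC states that, for all $\eta,\zeta>0$, there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\zeta$. All left vertices may be assumed to have the same degree [20].

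### 5.1. Constraint systems of bounded degree

A *constraint system of degree $D$* on a set $W$ is a multiset of triples $(\alpha,\beta,\pi)$, where $\alpha,\beta\in W$ and $\pi$ permutes $[R]$. Each element is the first entry of exactly $D$ triples, and the multiset is invariant under the reversal $(\alpha,\beta,\pi)\mapsto(\beta,\alpha,\pi^{-1})$. Distances refer to the graph formed by the pairs $(\alpha,\beta)$.

A labeling $\sigma$ satisfies a triple if $\sigma(\beta)=\pi(\sigma(\alpha))$. An element is *safe* if every triple whose first entry is within distance $r$ of it is satisfied.

**Lemma 5.1.** *Assume the UGC. For integers $r,t\ge1$ and $0<\delta<1$, there are $D$ and $R$ such that it is NP-hard to distinguish the following cases for systems of degree $D$.*

- *(a) Under some labeling, at most $\delta|W|$ elements are unsafe.*
- *(b) For every $S\subseteq W$ with $|S|\ge\delta|W|$ and all lists $\Lambda(\alpha)\subseteq[R]$ of size at most $t$, some triple with $\alpha,\beta\in S$ has $\pi(\Lambda(\alpha))\cap\Lambda(\beta)=\emptyset$.*

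**Proof.** Put $\lambda=\delta^2/(8t)$. There is a $d=d(\lambda)$ such that, for every $m$, a $d$-regular undirected multigraph on $m$ vertices can be built in polynomial time whose adjacency matrix, divided by $d$, is within $\lambda$ in operator norm of the matrix with all entries $1/m$. Such graphs are obtained from constant-degree expanders of every size (see [21]) by adding loops and taking a fixed power. Set
$$D=d^2,\qquad \zeta=\frac{\delta^2}{4t^2},\qquad \eta=\frac{\delta}{2d(D+1)^r}.$$
The essential point is that $D$ is fixed before $\eta$.

Given a unique game with these parameters, let $W$ be the set of ordered pairs $\gamma=(s,s')$ of edges with $a(s)=a(s')$. Each component of a uniformly chosen pair is a uniformly distributed edge. Put
$$b(\gamma)=b(s),\qquad\bar\gamma=(s',s),\qquad\pi_\gamma=\pi_{s'}\pi_s^{-1}.$$
Partition $W$ into classes according to $b(\gamma)$, and place one of the above graphs on each class. Let $B$ be the resulting block-diagonal adjacency matrix, divided by $d$. Let $J$ be the operator that averages over each class. Then $B$ and $J$ have norm at most 1, and $B-J$ has norm at most $\lambda$.

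For all $\alpha,\gamma,\beta\in W$, include $d^2B(\alpha,\gamma)B(\bar\gamma,\beta)$ copies of $(\alpha,\beta,\pi_\gamma)$. Since $B$ is symmetric and $\pi_{\bar\gamma}=\pi_\gamma^{-1}$, this is a constraint system of degree $D$.

Suppose that $\sigma$ satisfies a fraction at least $1-\eta$ of the edges. Give $\alpha$ the label $\sigma(b(\alpha))$. A triple arising from $\gamma$ is satisfied if both edges of $\gamma$ are. At most $2\eta|W|$ pairs $\gamma$ contain a violated edge, so at most $2\eta d|W|$ elements are first entries of violated triples. At most $2\eta d(D+1)^r|W|=\delta|W|$ elements lie within distance $r$ of these. Thus (a) holds.

Suppose now that the value is at most $\zeta$. Let $S$ and $\Lambda$ be given, and take the lists outside $S$ to be empty. We compare two averages over the triples.

First, let $\mu_b$ be the density of $S$ in the class of $b$. The fraction of triples with both ends in $S$ is $\mathbb E_\gamma[(B1_S)(\gamma)(B1_S)(\bar\gamma)]$. Replacing both occurrences of $B$ by $J$ changes this by at most $2\lambda$. The fraction is therefore at least
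$$\mathbb E_a\Big[\big(\mathbb E_{s:\,a(s)=a}\,\mu_{b(s)}\big)^2\Big]-2\lambda\ \ge\ \delta^2-2\lambda\ \ge\ \tfrac34\delta^2,\tag{3}$$
where we used $\mathbb E_s\,\mu_{b(s)}=|S|/|W|$.

Second, let $I(\alpha,i)$ be the indicator of $i\in\Lambda(\alpha)$, so that $\mathbb E_\alpha\sum_iI(\alpha,i)^2\le t$. Let $B$ and $J$ act on the first argument. The average of $|\pi(\Lambda(\alpha))\cap\Lambda(\beta)|$ over the triples is
$$\mathbb E_\gamma\sum_i(BI)(\gamma,i)\,(BI)(\bar\gamma,\pi_\gamma(i)).\tag{4}$$
The map $(\gamma,i)\mapsto(\bar\gamma,\pi_\gamma(i))$ is a bijection. By Cauchy–Schwarz, replacing both occurrences of $B$ by $J$ changes (4) by at most $2\lambda t$.

Write $(JI)(\gamma,i)=p_{b(\gamma)}(i)$. For a left vertex $a$, put $p_a(i)=\mathbb E_{s:\,a(s)=a}\,p_{b(s)}(\pi_s(i))$. After the replacement, (4) becomes
$$\mathbb E_s\sum_ip_{a(s)}(i)\,p_{b(s)}(\pi_s(i)).\tag{5}$$
Each vector $p_z$ is non-negative and has sum at most $t$. We can therefore label the vertices $z$ of the game independently, choosing $i$ with probability at least $p_z(i)/t$. The expected fraction of satisfied edges is at least (5) divided by $t^2$. Hence (5) is at most $t^2\zeta$, and (4) is at most $t^2\zeta+2\lambda t=\delta^2/2$.

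By (3), some triple with both ends in $S$ must then have an empty intersection. Thus (b) holds. □

### 5.2. From constraint systems to graphs

Let $\Omega$ be a finite cyclic group and $X\subseteq\Omega^R$. The *low-degree influence* $\mathrm{Inf}_i^K(X)$ is the sum of $|\widehat{1_X}(\xi)|^2$ over the frequencies $\xi$ with $\xi_i\neq0$ and at most $K$ non-zero entries. Fourier coefficients are taken with respect to the uniform probability measure. By Parseval's identity, $\sum_i\mathrm{Inf}^K_i(X)\le K$. Influences are unchanged by translating $X$, and are permuted when the coordinates are permuted.

We use the following case of [15, Theorem 3.1], obtained by taking its error term smaller than its positive Gaussian lower bound.

**Lemma 5.2** (Dinur, Mossel and Regev). *Let $T$ be a symmetric stochastic matrix on $\Omega$ for which 1 is a simple eigenvalue and all other eigenvalues have modulus less than 1. For every $\mu>0$ there are $K$ and $\tau>0$, independent of $R$, with the following property. If $X,Y\subseteq\Omega^R$ have density at least $\mu$ and $\prod_iT(x_i,y_i)=0$ for all $x\in X$ and $y\in Y$, then some $i$ has $\mathrm{Inf}_i^K(X)\ge\tau$ and $\mathrm{Inf}_i^K(Y)\ge\tau$.*

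**Theorem 5.1.** *Assume the UGC. For integers $r,k\ge2$ and $0<\delta<1$, there is a $\Delta$ such that it is NP-hard to distinguish the following cases, for graphs with $N\ge1/\delta$ vertices and all in-degrees and out-degrees between 1 and $\Delta$.*

- *(a) Some $k$-clock has at most $\delta N$ unreliable vertices.*
- *(b) $dag(G)<\delta N$.*

**Proof.** Let $m=\lceil4r/\delta\rceil$ and $\Omega=\mathbb Z_{km}$. Put $T(x,y)=1/3$ if $y-x\in\{-1,0,1\}$, and $T(x,y)=0$ otherwise. The eigenvalues of $T$ are $(1+2\cos(2\pi j/(km)))/3$ for $0\le j<km$, so Lemma 5.2 applies. Take $K$ and $\tau$ for $\mu=\delta/4$. Then take a constraint system from Lemma 5.1 with parameters $r$, $t=\lceil2K/\tau\rceil$ and $\delta/2$.

Let $V=W\times\Omega^R$. For each triple $(\alpha,\beta,\pi)$, include an edge from $(\alpha,x)$ to $(\beta,y)$ whenever
$$y_{\pi(i)}-x_i\in\{m-1,m,m+1\}\quad\text{for all }i\in[R].\tag{6}$$
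The graph has polynomial size, $N\ge m\ge1/\delta$, and all degrees lie between 1 and $\Delta=3^RD$.

Suppose that case (a) of Lemma 5.1 holds, with labeling $\sigma$. Represent $\Omega$ by $\{0,\dots,km-1\}$ and define
$$\theta(\alpha,x)=\lfloor x_{\sigma(\alpha)}/m\rfloor.$$
Consider a vertex $v=(\alpha,x)$ such that $\alpha$ is safe and $x_{\sigma(\alpha)}=\theta(v)m+w$ with $r\le w<m-r$. These conditions exclude a fraction at most $\delta/2+2r/m\le\delta$ of the vertices.

Let $v_1\cdots v_j$ be a short walk ending in $v$, and let $c_i$ be the value of the coordinate of $v_i$ selected by $\sigma$. All triples used by the walk are satisfied, so (6) gives $c_{i+1}-c_i\in\{m-1,m,m+1\}$. Hence, for some integer $u$ with $|u|<r$,
$$c_1\equiv(\theta(v)-j+1)m+(w+u)\pmod{km}.$$
As $0\le w+u<m$, we obtain $\theta(v_1)\equiv\theta(v)-j+1\pmod k$. Thus $v$ is reliable.

Suppose next that case (b) of Lemma 5.1 holds. Assume, for a contradiction, that a set $Z$ of at least $\delta N$ vertices induces no cycle. Order $Z$ so that every edge inside it goes strictly forward. Let $S$ consist of those $\alpha$ for which $Z$ has density at least $\delta/2$ in $\{\alpha\}\times\Omega^R$. Then $|S|\ge\delta|W|/2$.

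For $\alpha\in S$, let $z_\alpha$ be a median of $Z\cap(\{\alpha\}\times\Omega^R)$ in this order, and put
$$X_\alpha=\{x\mid(\alpha,x)\in Z,\ (\alpha,x)\le z_\alpha\},\qquad Y_\alpha=\{x\mid(\alpha,x)\in Z,\ (\alpha,x)\ge z_\alpha\}.$$
Both sets have density at least $\delta/4$. Let $\Lambda(\alpha)$ contain the coordinates whose low-degree influence on $X_\alpha$ or on $Y_\alpha$ is at least $\tau$. Then $|\Lambda(\alpha)|\le t$.

By case (b), there is a triple $(\alpha,\beta,\pi)$ with $\alpha,\beta\in S$ and $\pi(\Lambda(\alpha))\cap\Lambda(\beta)=\emptyset$. Its reversal has the same property, so we may assume $z_\beta\le z_\alpha$. Then no edge leads from $\{\alpha\}\times Y_\alpha$ to $\{\beta\}\times X_\beta$. By (6), the sets
$$Y_\alpha+(m,\dots,m)\qquad\text{and}\qquad\{(y_{\pi(1)},\dots,y_{\pi(R)})\mid y\in X_\beta\}$$
satisfy the hypothesis of Lemma 5.2. Hence there is an $i$ with $i\in\Lambda(\alpha)$ and $\pi(i)\in\Lambda(\beta)$, a contradiction. □

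## 6. Hardness of finding small covers

This section combines the two constructions, first for fixed $l$ and then for a binary alphabet. It ends by relating bounded covers to transducers.

### 6.1. A fixed length bound

**Theorem 6.1.** *Assume the UGC, and fix $l\ge3$, $e\ge1$ and a sufficiently small $\varepsilon>0$. Given $A$ and a list of the sequences in $U\subseteq A[l]$, with $n_U\ge1/\varepsilon$, it is NP-hard to distinguish*
$$n_e\le\Big(\frac1{\rho(l,e)}+\varepsilon\Big)n_U\qquad\text{from}\qquad n_{ac}\ge(1-\varepsilon)\,n_U.$$

**Proof.** Apply Theorem 5.1 with $r=l-1$, $k=e+1$ and $\delta=\varepsilon/(r+k+1)$. Let $U=U_G$, which can be listed in polynomial time. By Lemma 4.1, $n_U=rN+2\ge1/\varepsilon$.

In case (a), Lemma 4.4 and $N\ge1/\delta$ give
$$n_e\le\frac{r+k-1}{k}N+(r+k+1)\delta N=\frac{rN}{\rho(l,e)}+\varepsilon N,$$
which implies the first inequality. In case (b), Lemma 4.3 gives $n_{ac}\ge(1-\delta)(rN+2)$, which implies the second. □

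### 6.2. A binary alphabet

**Theorem 6.2.** *Assume the UGC. For every $0<\varepsilon<1/2$ there is an $e$ such that, given $l$ and a list of the sequences in $U\subseteq\{0,1\}[l]$, it is NP-hard to distinguish $n_e\le\varepsilon n_U$ from $n_{ac}\ge(1-\varepsilon)n_U$. This holds for instances with $n_U\ge1/\varepsilon$ and $2^l=O(n_U^2)$.*

**Proof.** Apply Theorem 5.1 with $r=k=\lceil4/\varepsilon\rceil$ and $\delta=1/(2r)$. Short walks still have at most $r$ vertices, but the length bound will now be larger than $r+1$.

Give the vertices distinct binary codes $\langle v\rangle$ of length $s=\lceil\log_2N\rceil$. Give the edges leaving each vertex $v$ distinct binary codes $\langle v,w\rangle$ of a constant length $b\ge1$. Choose a constant $p$ with $p+2^b+6\le(1+\varepsilon/2)(p+1)$. Encode walks by
$$\kappa(v)=\langle v\rangle,\qquad\kappa(xw)=\kappa(x)\,0^{p+1}\langle v,w\rangle\quad\text{if $x$ ends in $v$}.$$
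Define
$$U=\{\kappa(x)\,0^p\,1\,\langle v\rangle\mid x\text{ is a short walk ending in }v\},$$
and let $l=2s+p+1+(r-1)(p+1+b)$. Each encoding can be decoded uniquely from left to right, and all lengths in $U$ are congruent modulo $p+1+b$.

*Upper bounds.* In $M_\theta$, replace each pair $(v,i)$ by a chain of $p+1$ states reading $0^p$. From its last state, 0 enters a tree of at most $2^b-1$ states that decodes an edge, and 1 enters a state that accepts only $\langle v\rangle$. The latter states are shared: one state for each binary sequence of length at most $s$ suffices. Replace $q_0$ by a tree that decodes the first vertex.

If $M_\theta$ has $c$ pairs, the result has at most $(p+2^b)c+6N$ states. It is an $e$-bounded DFCA of $U$, with $e=(k-1)(p+1+b)$. In case (a), Lemma 4.4 allows $c\le3N$, so
$$n_e\le4(p+1)N.\tag{7}$$
In either case, the same construction applied to the 1-clock accepts exactly $U$ and has $c=rN$, so
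$$n_U\le(1+\varepsilon/2)(p+1)rN.\tag{8}$$

*Lower bounds.* Consider the prefixes $u=\kappa(x)0^i$, where $0\le i\le p$ and $x$ is a short walk with $j$ vertices ending in $v$. The longest sequences in $u^{-1}U$ have length $l-\|u\|$, which determines $i$ and $j$. The continuation $0^{p-i}1\langle v\rangle$ then determines $v$. Hence $n_U\ge(p+1)rN$. This gives the two side conditions and, with (7), gives $n_e\le\varepsilon n_U$ in case (a).

In an acyclic DFCA of $U$, put $\varphi_i(x)=h(\kappa(x)0^i)$. Suppose $\varphi_i(x)=\varphi_{i'}(x')$, where the first prefix is no longer than the second and $x'$ ends in $v'$. By (2),
$$\kappa(x)\,0^{p+i-i'}\,1\,\langle v'\rangle\in U.$$
The congruence of lengths forces $i=i'$, and unique decoding shows that $x$ ends in $v'$. Thus the maps $\varphi_0,\dots,\varphi_p$ have disjoint images, and each satisfies Lemma 4.2. In case (b) it follows that $n_{ac}\ge(p+1)(1-\delta)rN$. By (8) and $\delta\le\varepsilon/8$, this is at least $(1-\varepsilon)n_U$. □

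### 6.3. Cover transducers

A transducer cannot retract output. The next lemma uses this to impose a length bound through the function being computed.

**Lemma 6.1.** *For $U\subseteq A[l]$, define $f_e(u)=\mathtt c^{\,l+e-\|u\|}$ for $u\in U$, where $\mathtt c$ is a single output symbol. A smallest cover transducer of $f_e$ has exactly $n_e$ states.*

**Proof.** In an $e$-bounded DFCA, let $\psi(q)$ be the length of a longest sequence reaching $q$. Then $\psi(q_0)=0$, $\psi$ increases along transitions, and $\psi\le l+e$. Use an empty initial output. Let a transition from $q$ to $q'$ output $\psi(q')-\psi(q)-1$ symbols, and let a final state $q$ output $l+e-\psi(q)$ symbols. On an accepted sequence $u$, these numbers sum to $l+e-\|u\|$.

Conversely, take a cover transducer of $f_e$, and delete all states and transitions not used by a sequence in $U$. For a prefix $u$ of such a sequence, let $o(u)$ be the length of the output emitted on reading $u$, including the initial output.

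We claim that $\|u\|+o(u)$ depends only on $h(u)$. Suppose two prefixes $u$ and $u'$ reach $q$, with $\|u\|\le\|u'\|$. Choose $w$ with $u'w\in U$. By (2), $uw\in U$. If $g$ is the length of the output on $w$ from $q$, including the final output, then
$$\|u\|+o(u)=l+e-\|w\|-g=\|u'\|+o(u').$$
This common value lies between 0 and $l+e$, and it increases by at least 1 along every remaining transition. Hence the underlying automaton is an $e$-bounded DFCA. □

Together with Theorem 4.1, this gives an unconditional result.

**Corollary 6.1.** *For every fixed $l\ge3$, with the input alphabet part of the instance, minimizing a cover transducer is NP-hard, even for a one-letter output alphabet.*

## 7. Complexity of learning

We can now compare the lower bounds with the ratios of Section 3.

**Theorem 7.1.** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$. For every fixed $l\ge3$, with the alphabet part of the input:*

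1. *The least ratio of a polynomial learner of acyclic DFCAs is $l-1$.*
2. *The least ratio of a polynomial learner of cover transducers is $l-1$. The lower bound holds for a one-letter output alphabet.*
3. *For fixed $e\ge1$, a polynomial learner of $e$-bounded DFCAs can have ratio $\min\{l-1,e+1\}$, but no ratio below $\rho(l,e)$.*

*For a binary input alphabet, with $l$ part of the input, no polynomial learner of acyclic DFCAs or of cover transducers has a constant ratio.*

**Proof.** The upper bounds are Theorem 3.1.

In the instances of Theorems 6.1 and 6.2, the set $A[l]$ has polynomial size. Both kinds of query, for $U$ or for $f_e$, can therefore be answered in polynomial time by enumeration. Thus a polynomial learner can be simulated on these instances in polynomial time.

Suppose that a learner has ratio $c$ below the claimed bound, with additive constant $C$. In part 3 we have $c<\rho(l,e)$. In parts 1 and 2, choose $e$ so that this holds, which is possible because $\rho(l,e)\to l-1$ as $e\to\infty$. Choose $\varepsilon$ so small that
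$$c\Big(\frac1{\rho(l,e)}+\varepsilon\Big)+C\varepsilon<1-\varepsilon.$$
Run the learner on an instance $U$ of Theorem 6.1, or on $f_e$ in part 2. In every part the optimum lies between $n_{ac}$ and $n_e$; for transducers this follows from Lemma 6.1.

In the first case of Theorem 6.1, the returned machine has at most $cn_e+C<(1-\varepsilon)n_U$ states. In the second, it has at least $(1-\varepsilon)n_U$ states. Since $n_U$ is computable in polynomial time, the two cases can be distinguished, and $\mathrm P=\mathrm{NP}$.

For a binary alphabet, choose $\varepsilon$ with $(c+C)\varepsilon<1-\varepsilon$ and use Theorem 6.2 in the same way. □

## 8. Conclusions

On the languages $U_G$, the $L^l$ algorithm finds a cover with about $n_U/(l-1)$ states in polynomial time. Under the UGC, it is NP-hard to tell whether an acyclic cover can achieve almost all of this saving or almost none of it. Thus, if also $\mathrm P\ne\mathrm{NP}$, the minimality guarantee of $L^l$ depends on allowing the cover to accept infinitely many sequences. The same obstacle prevents an extension of the guarantee to subsequential transducers, although $L^*$ has such an extension.

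The lower bounds concern running time rather than the number of queries. Two quantities remain undetermined. For fixed $l$ and $e$, the best ratio for $e$-bounded covers is known only within a factor less than 2. For a fixed alphabet, we have excluded constant ratios for acyclic covers and cover transducers, but have not found how the best ratio grows with $l$.
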